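# On the Power of Identification over Averaging in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), each training instance comes with a set of candidate labels. The *average-based strategy* (ABS) gives all candidates the same weight, whereas the *identification-based strategy* (IBS) tries to single out the true one. Lv et al. proved that averaging is robust under the Flipping process, in which labels enter the set independently: for separable classes and a symmetric loss, the minimizer of the average risk is the Bayes classifier. We prove that, under a margin, this classifier can be found in quasi-polynomial time, *but not by averaging*. Our algorithm works for any instance distribution and any unknown flipping matrix in which true labels dominate and each label has few distinct flipping rates. It allows the true label to be missing, and it makes no assumption on the conditioning of the transition matrix. In contrast, there is a Flipping process on $k$ classes with three rates for which every learner that queries average losses or their gradients needs $2^{\Omega(\sqrt k)}$ queries or precision $2^{-\Omega(\sqrt k)}$, whatever the loss and the model. Further lower bounds show that neither independence nor the restriction on the rates can simply be dropped.

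## 1 Introduction

Accurate labels are expensive, especially when there are many classes. An annotator who cannot name the class of an instance can often name a few plausible ones, and *partial-label learning* (PLL) trains a classifier from such candidate sets [2–5]. Two strategies have long competed. The *identification-based strategy* (IBS) works out which candidate is true [2, 6]. The *average-based strategy* (ABS) trains on all candidates equally [3, 4].

Lv et al. [1] made the theoretical case for ABS. They introduced the *average partial-label* (APL) losses and proved their robustness under five generation processes. The attraction of their result is that the learner need not know the process. It is enough that the classes are separable and that true labels dominate.

Their guarantee concerns the global minimizer of a nonconvex risk. This leaves two questions. Can the correct classifier be found efficiently without knowing the process? If it can, does averaging find it?

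We answer both for the Flipping process of [1], a standard way of generating PLL benchmarks [6, 7], when each label has few distinct flipping rates.

**Efficient identification.** We give an algorithm that is linear in the dimension and quasi-polynomial in the number of classes, the inverse margin and the inverse error. It finds regions of instances that belong almost entirely to one class, certifies each region from partial labels alone, and labels it. The key fact is that a product of logarithmically many candidate indicators, suitably shifted, cancels all but logarithmically many of the relevant classes. This holds even when the transition matrix cannot be stably inverted.

**An exponential barrier for averaging.** An APL loss sees a candidate set only through one random member, so it discards co-occurrence. We construct a Flipping process on which this makes learning exponentially hard, although the robustness theorem of [1] applies to it.

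**Contributions.**

- We give, to our knowledge, the first quasi-polynomial, distribution-free PLL algorithm for unknown class-dependent flipping with no conditioning assumption (Theorem 1 and Corollary 2).
- We prove that access through average losses can require exponential cost on problems that this algorithm solves (Theorem 3).
- We show that dependent candidates or unrestricted rates make the problem exponentially hard for all statistical query learners (Theorem 4).

**Paper organization.** Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Provable PLL.** Cour et al. [4] and Liu and Dietterich [5] related learnability to the ambiguity degree. The general learnability guarantee of [5], like the robustness guarantees of [1], does not bound the cost of minimizing the risk.

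**Efficient learning from weak labels.** Loss correction [8, 9] uses a known transition matrix, and its cost grows with the condition number. Fotakis et al. [10] handle unknown coarsening processes at a cost polynomial in an analogous quantity. Section 4 shows that conditioning can be exponentially bad even with flipping rates in $\{0,1/2,1\}$.

General geometric methods are also exponential when the dimension $d$, the number of classes $k$ and the inverse margin $1/\rho$ are polynomially related. The kernel method of Beygelzimer et al. [11] for bandit feedback has the bound $\min\{2^{\tilde O(k\log^2(1/\rho))},2^{\tilde O(\sqrt{1/\rho}\log k)}\}$. Patel and Vempala [12] learn polyhedra with a margin in time $2^{\tilde O(\sqrt d)}$.

**Lower bounds.** In the statistical query (SQ) model [13], Diakonikolas et al. [14] proved hardness of multiclass linear classification with label noise. The closest lower bound is [15, Appendix E], which gives $d^{\Omega(k)}$ hardness for partial labels through a moment-matching construction in a hidden plane. We adapt that idea, within the framework of [16, 17]. Our instances have a margin, and our main one is hard for averaging while being easy for other learners.

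**Relevant techniques.** Lemma 1 is related to partial identification [18], to the low-degree moments of mixtures of subcubes [19], and to the not-all-equal condition for Hadamard extensions [20]. Lemma 2 uses Newman's rational approximation as in [21, 22, 11]. Lemma 3 is a form of multicalibration [23], and our outer loop is the covering method for decision lists [24]. The main new steps are the weighted isolation in Lemma 1 and its use to purify and certify regions under an unknown process.

## 3 Preliminaries

### 3.1 Problem Setup

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $[k]$ be the label space. A pair $(x,y)$ is drawn from an unknown distribution, and the learner observes $(x,s)$ with $s\subseteq[k]$. Write $s_i=\mathbb I(i\in s)$. The *error* of a classifier $f$ is $\Pr(f(x)\ne y)$.

**Definition 1 (margin).** The distribution has margin $\rho\in(0,1]$ if there are vectors $w_{ij}=-w_{ji}$ of norm at most 1 such that, almost surely, $\langle w_{yi},x\rangle\ge\rho$ for all $i\ne y$.

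This is a quantitative form of the assumption $\mathcal R^*=0$ in [1]. It holds for any multiclass linear classifier with weights of norm at most 1 and score gap $2\rho$.

**Definition 2 ($(q,N)$-flipping).** Let $2\le q\le k$ and $N\ge2$ be integers. Given $(x,y)$, the bits $s_1,\dots,s_k$ are independent with means $\eta^y_1,\dots,\eta^y_k$, where:

1. true labels dominate, that is, $\eta^y_y>\eta^y_i$ for all $i\ne y$;
2. every $\eta^y_i$ is a multiple of $1/N$;
3. for each label $i$, the rates $\eta^1_i,\dots,\eta^k_i$ take at most $q$ distinct values.

Uniform flipping has $q=2$. Flipping at a common rate along an arbitrary confusion graph has $q\le3$. Any matrix specified to two decimal places has $q\le101$. We allow $\eta^y_y<1$, so the partial labels may be noisy.

The *Flipping process* of [1] has $\eta^y_y=1$ and redraws $s$ whenever $s=[k]$. Their *Destructing process* with rate $\gamma$ then replaces $s$ by its complement with probability $\gamma$. Their *Filtered sampling process* allows any law $p(s\mid y)$ on proper subsets containing $y$.

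### 3.2 Learning by Averaging

The APL loss associated with a multiclass loss $\ell$ is $|s|^{-1}\sum_{i\in s}\ell(f(x),i)$.

**Definition 3 (queries).** An *APL query* of tolerance $\tau$ specifies a function $\psi:\mathcal X\times[k]\to[-1,1]$. It receives an arbitrary number within $\tau$ of
$$\mathbb E\Big[\frac1{|s|}\sum_{i\in s}\psi(x,i)\Big].$$
A *statistical query* does the same for $\mathbb E[\psi(x,s)]$, where $|\psi|\le1$.

After rescaling, APL queries give the values and gradients of APL risks for any model and loss, provided these quantities are bounded or clipped per label. Queries may be adaptive, so the loss and the model may change during training.

## 4 Methodology

We first explain why the process cannot simply be inverted. Divide $k=b^2$ labels into $b$ ordered groups of size $b$. Each class includes itself, never includes the earlier labels of its group, and includes every other label with probability $1/2$.

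Give the $l$-th class of a group weight $2^{-l}$. The resulting mixture is the uniform measure on subsets of $[k]$, restricted to those that meet the group. Thus $b$ disjoint mixtures of classes produce candidate sets whose laws differ by only $O(2^{-b})$. The instances themselves must help to tell the classes apart.

### 4.1 Product Tests

Throughout, let
$$r=\lfloor q\ln k\rfloor,\qquad R=2r+4,\qquad \nu=N^{-(r+1)}.$$
The *profile* of a function $\varphi(s)$ is $v_\varphi(y)=\mathbb E[\varphi(s)\mid y]$. A *product test* has the form
$$\varphi(s)=\prod_{i\in S}(s_i-t_i),\qquad t_i\in\{0,1/N,\dots,1\}.$$
By independence, $v_\varphi(y)=\prod_{i\in S}(\eta^y_i-t_i)$. If $|S|\le r+1$, every nonzero value of this profile has magnitude in $[\nu,1]$. Let $\mathcal T$ be the set of product tests with $|S|\le r$.

**Lemma 1 (isolation).** Let $\omega\in\mathbb R^k$ be nonnegative and nonzero, let $\theta\in(0,1)$, and fix a label $i_0$. There are a test $\varphi\in\mathcal T$ not involving $i_0$, a set $B\subseteq\{y:v_\varphi(y)\ne0,\ \omega_y>0\}$ with $|B|\le r+2$, and a class $j\in B$ such that
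$$\omega_j\ge\frac1k\Big(\frac\theta k\Big)^r\|\omega\|_1,\qquad \sum_{y\notin B:\ v_\varphi(y)\ne0}\omega_y\le\theta\,\omega_j .$$

So, whatever the class weights, some short test effectively sees only a few classes.

### 4.2 Moments and Calibration

For a region $C\subseteq\mathcal X$, let $P(C)=\Pr(x\in C)$. Let $\pi_j(C)=\Pr(x\in C,\ y=j)$ and $\pi_B(C)=\sum_{j\in B}\pi_j(C)$. For a degree $D$, define
$$\Phi(x)=\big((1,x)/\sqrt2\big)^{\otimes D},\qquad \mu(\varphi,C)=\mathbb E[\varphi(s)\,\Phi(x)\,\mathbb I(x\in C)].$$
Note that $\|\Phi(x)\|\le1$. The margin prevents a few classes from cancelling one another in the moment $\mu$.

**Lemma 2 (no cancellation).** There are explicit $D$ and $K\ge1$, with $D+\log K=O(R^2\log R\,\log^2(2/\rho))$, such that for every $\varphi$, every region $C$ and every set $B$ of at most $R$ classes,
$$\sum_{y\in B}|v_\varphi(y)|\,\pi_y(C)\le K\Big(\|\mu(\varphi,C)\|+\sum_{y\notin B}|v_\varphi(y)|\,\pi_y(C)\Big).$$

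**Lemma 3 (calibration).** For $\alpha\in(0,1)$ there is $J=(R/\alpha)^{O(R)}$ with the following property. Given a region $C$ and $n\le R$ functions $\varphi_l(s)\in[-1,1]$, one can partition $C$ into at most $J$ cells $Z$, each with a vector $z^Z\in[-1,1]^n$, such that
$$\sum_Z\operatorname{res}(Z)\le\alpha,\qquad \operatorname{res}(Z):=\sum_{l=1}^n\|\mu(\varphi_l-z^Z_l,Z)\|.$$
The procedure uses $\operatorname{poly}(J)$ moment estimates of accuracy $\alpha/(8RJ)$.

We call this *calibrating* $(\varphi_1,\dots,\varphi_n)$ on $C$.

### 4.3 The Identification Algorithm

For a target error $\epsilon$, set the following parameters in order, with $J$ taken from Lemma 3:
$$\lambda=\frac{\nu}{8K},\quad \kappa=\frac1k\Big(\frac\lambda k\Big)^r,\quad \chi=\frac{\epsilon\lambda\kappa}{4k},\quad \iota=\frac{\chi}{16NKR^2},\quad c=\frac{\nu^2\kappa\iota}{256K^2},$$
$$a_0=\frac{\epsilon}{4k}\Big(\frac{c^2}k\Big)^r,\quad \alpha=c^2a_0,\quad \zeta=\frac{\kappa\iota a_0}{16J},\quad \tau=\frac{\alpha\zeta}8 .$$
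All probabilities and moments are estimated to accuracy $\tau$ from fresh samples. A region is *eligible* if its estimated probability is at least $\zeta/2$.

Start with the unlabeled region $U=\mathcal X$. While the estimate of $P(U)$ exceeds $\epsilon/3$, perform three steps.

1. **Eliminate.** For each $\varphi_0\in\mathcal T$, start from $C=U$ and repeat the following. Record $C$, and calibrate $(\varphi_0,\varphi)$ on $C$ for every $\varphi\in\mathcal T$. Among all resulting eligible cells $Z$, delete from $C$ one with the smallest estimate of $\|\mu(\varphi_0,Z)\|/P(Z)$. Stop when no cell is eligible.

2. **Split.** For each recorded $C$ and each nonempty $B\subseteq[k]$ with $|B|\le r+2$, calibrate $(s_i)_{i\in B}$ on $C$. Merge the cells with the same $\arg\max_{i\in B}z^Z_i$, breaking ties in a fixed order. Call the merged regions *proposals*.

3. **Certify.** For each eligible proposal $Z$, round the estimate of $\Pr(i\in s\mid x\in Z)$ to the nearest $t_i\in\{0,1/N,\dots,1\}$. Accept $Z$ if the estimate of $\|\mu((s_i-t_i)\varphi,Z)\|/P(Z)$ is at most $\chi$ for every $i$ and every $\varphi\in\mathcal T$ not involving $i$. Give one accepted proposal the label $\arg\max_i t_i$ and remove it from $U$.

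Finally, label what remains of $U$ arbitrarily.

For a suitable $\varphi_0$, Step 1 retains much of one class seen by $\varphi_0$ and removes nearly all mass that $\varphi_0$ does not see. Step 2 separates the few classes left. Step 3 rejects impure proposals, which is why the algorithm can try all tests without knowing the process.

## 5 Theoretical Results

### 5.1 Efficient Learning from Noise-Free and Noisy Partial Labels

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2)$ and $\Lambda=\log(kN/(\rho\epsilon))$. Suppose that the distribution has margin $\rho$ and that the partial labels follow an unknown $(q,N)$-flipping process. Given $k,q,N,\rho,\epsilon,\delta$, the algorithm returns a classifier of error at most $\epsilon$ with probability at least $1-\delta$. It uses
$$T=\exp\big(O(q^5\Lambda^8)\big)\log(1/\delta)$$
examples and $d\cdot\operatorname{poly}(T)$ arithmetic operations.

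The bound is quasi-polynomial whenever $q$ is polylogarithmic. The sample size is independent of $d$, and only inner products of instances are used, so the result also applies in a kernel space. With $\epsilon=\delta/n$, the classifier identifies all true labels of $n$ fresh examples with probability at least $1-2\delta$. Any supervised method can then be trained on them.

**Corollary 2.** The same bounds hold for the Flipping process of [1] when its rates satisfy Definition 2. They also hold if it is followed by the Destructing process with an unknown constant rate $\gamma<1/2$ that is a multiple of $1/N$.

### 5.2 Averaging Needs Exponential Cost

Say that a process *defeats* a query budget if the following holds for every learner within that budget. There are a distribution with $d=k$ and margin $k^{-3}$, and valid answers to the queries, for which the learner has error at least $0.9$ with probability $1-o(1)$ as $k\to\infty$. The learner may be randomized, may know the process, and may use unlimited computation.

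**Theorem 3.** For $k=p(p+1)$, there is a noise-free Flipping process with $q=3$ and $N=4p$ that defeats $2^p$ APL queries of tolerance $2^{1-p}$.

The process is simple. Arrange the labels in a $p\times(p+1)$ table, and include each wrong label in the row or column of the true label with probability $\frac12+\frac1{4p}$.

By [1, Theorem 3], every symmetric APL loss has the correct minimizer for this process. By Theorem 1, these instances can be learned to constant error in time $\exp(O(\log^8k))$. Expanding $\Phi$ into coordinates implements that algorithm with quasi-polynomially many statistical queries of inverse quasi-polynomial tolerance. The exponential cost therefore comes from averaging, and not from the query model.

### 5.3 The Role of the Assumptions

**Theorem 4.**

1. For $k=p(p+1)$, there is a Filtered sampling process, including each wrong label with probability $0$ or $1/2$, that defeats $2^p$ statistical queries of tolerance $2^{-p}$.
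2. For $k=p(p+1)$, there is a Flipping process with real rates $\eta^y_i\le1-4k^{-3}$ for $i\ne y$ that defeats $2^p$ statistical queries of tolerance $2^{1-p}$.
3. For each fixed $q\ge4$ and infinitely many $k$, there is a Flipping process with $q$ rates and $N=k^2$ that defeats $2^{k^{1/q}}$ statistical queries of tolerance $k^{3-q}$.

**Remarks.**

- Independence matters. The process in part 1 becomes learnable by Theorem 1 if the same inclusion probabilities are applied independently.
- Part 2 shows that some restriction on the rates is needed for SQ learners. Part 3 rules out a polynomial SQ bound whose exponent is independent of $q$.
- Theorem 3 also limits the warm start proposed in [1]. On these instances, an APL phase within the stated budget cannot exceed 10% accuracy.
- The lower bounds concern query access. Theorem 3 does not cover learners that inspect individual candidate sets or use other weights depending on $|s|$.

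## 6 Conclusion

Under independent flipping with few rates per label, domination and a margin suffice for quasi-polynomial learning without knowledge of the process. Average losses have the right minimizer in the noise-free setting, yet finding it through them can take exponentially many queries.

Our algorithm establishes tractability and is not intended for practical use. We do not analyze existing IBS methods such as PRODEN [6]. It remains open whether polynomial time is possible for fixed $q$, and whether a constant domination gap can replace the bound on the number of rates.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** For any set $H$ of classes, at most one label $i\in H$ has $\eta^y_i$ constant over $y\in H$. Indeed, two such labels $i,j$ would give
$$\eta^i_i>\eta^i_j=\eta^j_j>\eta^j_i=\eta^i_i.$$

Start with $\varphi=1$. After $n$ factors have been chosen, let
$$I_n=\{y:v_\varphi(y)\ne0\},\qquad M_n=\max_{y\in I_n}\omega_y,\qquad H_n=\{y\in I_n:\omega_y\ge\theta M_n/k\}.$$
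Stop if $|H_n|\le n+2$.

Otherwise some label $i\in H_n$ is unused, differs from $i_0$, and has a nonconstant rate on $H_n$. Let $t_i$ be the most frequent value of $\eta^y_i$ over $y\in I_n$, and multiply $\varphi$ by $s_i-t_i$. Then $|I_{n+1}|\le(1-1/q)|I_n|$. Some member of $H_n$ survives, so $M_{n+1}\ge\theta M_n/k>0$.

Since $1\le|I_n|\le ke^{-n/q}$, the process stops at some $n\le r$. Take $B=H_n$ and a class $j$ attaining $M_n$. The first inequality follows from $M_0\ge\|\omega\|_1/k$. The second holds because each class in $I_n\setminus B$ has weight below $\theta\omega_j/k$. ∎

**Proof of Lemma 2.** Let $L=\lceil\log_2(1/\rho)\rceil$, $h=\lceil\log_9(4R)\rceil$, and
$$G(t)=\prod_{l=0}^L(t+2^{-l})^{2h}.$$
For $t\in[\rho,1]$, every ratio $|t-2^{-l}|/(t+2^{-l})$ is at most 1. One of them is at most $1/3$, namely one with $2^{-l}\le t\le2^{1-l}$. Hence $0\le G(-t)\le9^{-h}G(t)$. Also, $G(t)+G(-t)\ge G(0)=2^{-hL(L+1)}$ for all real $t$.

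With all indices ranging over $B$, put
$$G_{ij}=G(\langle w_{ij},x\rangle),\qquad W=\prod_{i<j}(G_{ij}+G_{ji}),\qquad g_j=\prod_{i\ne j}\frac{G_{ji}}{G_{ji}+G_{ij}} .$$
Then $W\ge G(0)^{R^2}$. On class $y\in B$ we have $g_y\ge1-R9^{-h}$, and $g_j\le9^{-h}$ for $j\ne y$. So for any signs $\sigma_j\in\{\pm1\}$, the polynomial
$$F=2G(0)^{-R^2}\,W\sum_{j\in B}\sigma_jg_j$$
satisfies $\sigma_yF(x)\ge1$ on every class $y\in B$.

Set $D=h(L+1)R^2$. After padding with the constant 1, each $Wg_j$ is a sum of at most $2^{R^2}$ products of $D$ affine forms. Each form is the inner product of $(1,x)/\sqrt2$ with a vector of norm at most 2. Thus $F=\langle u,\Phi\rangle$ with
$$\|u\|\le K:=2R\,2^{R^2+D}G(0)^{-R^2}.$$
Choose $\sigma_y$ so that $\sigma_yv_\varphi(y)=|v_\varphi(y)|$. Since $|F|\le K$ on $\mathcal X$,
$$K\|\mu(\varphi,C)\|\ge\mathbb E[v_\varphi(y)F(x)\mathbb I(x\in C)]\ge\sum_{y\in B}|v_\varphi(y)|\pi_y(C)-K\sum_{y\notin B}|v_\varphi(y)|\pi_y(C).\qquad∎$$

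**Proof of Lemma 3.** Let $\beta=\alpha/(4R)$. Take a grid $\Gamma\subset[-1,1]$ of size $O(\beta^{-2})$ and spacing at most $\beta^2/8$ that contains $0$ and $\pm1$. Put $J=|\Gamma|^R$.

Maintain a map $z:C\to\Gamma^n$, initially zero, whose level sets are the cells. Estimate each $\mu(\varphi_l-z^Z_l,Z)$ by $\hat\mu_{l,Z}$. For each $l$, the errors sum to at most $\beta/2$. If $\sum_Z\|\hat\mu_{l,Z}\|\le2\beta$ for all $l$, stop. The total residual is then at most $5R\beta/2\le\alpha$.

Otherwise take a violating $l$. On each cell $Z$, define $g(x)=\langle\hat\mu_{l,Z},\Phi(x)\rangle/\|\hat\mu_{l,Z}\|$, with $g=0$ if the denominator vanishes. Then $|g|\le1$ and
$$\mathbb E[(\varphi_l(s)-z_l(x))\,g(x)\,\mathbb I(x\in C)]\ge\beta.$$
Replace $z_l$ by $z_l+\beta g$, clip to $[-1,1]$, and round to $\Gamma$.

The potential $\sum_l\mathbb E[(\varphi_l(s)-z_l(x))^2\mathbb I(x\in C)]$ starts at no more than $R$. The update lowers it by at least $\beta^2$. Clipping does not raise it, and rounding raises it by at most $\beta^2/2$. So there are at most $2R/\beta^2$ updates. ∎

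## Appendix B: Proofs of Theorem 1 and Corollary 2

Assume for now that all estimates are accurate to within $\tau$. Since $\zeta\le1/(RJ)$, this accuracy suffices for Lemma 3. Regions of probability at least $\zeta$ are eligible, and eligible regions have probability at least $\zeta/4$. Every ratio used in Steps 1 and 3 lies in $[0,1]$, so it is estimated to within
$$4\tau/\zeta=\alpha/2\le\chi/2. \tag{1}$$

We also need
$$1+\ln(2/a_0)=\ln(8ek/\epsilon)+r\ln k+2r\ln(1/c)\le R\ln(1/c)\le 1/c. \tag{2}$$
This follows from $c\le\min\{\epsilon/(8ek),\,k^{-r},\,R^{-2}\}$ and $\ln t\le\sqrt t$.

### B.1 Elimination

Fix an iteration of the outer loop, so that $P(U)\ge\epsilon/4$. Apply Lemma 1 with weights $\pi_y(U)$ and $\theta=c^2$, obtaining $\varphi_0,B_0,j_0$. Write
$$v_0=v_{\varphi_0},\qquad a=\pi_{j_0}(U),\qquad T_0=\{y\notin B_0:v_0(y)\ne0\},\qquad O=\{y:v_0(y)=0\}.$$
Then $a\ge a_0$ and $\pi_{T_0}(U)\le c^2a$. Put $\xi=3\nu c/(16K)$.

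**Lemma 4.** Suppose that $C\subseteq U$ satisfies $\pi_{j_0}(C)\ge a/2$ and $\pi_O(C)>\iota P(C)$. Then for some $\varphi\in\mathcal T$, calibrating $(\varphi_0,\varphi)$ on $C$ yields a cell $Z$ with
$$P(Z)\ge\zeta,\qquad \frac{\|\mu(\varphi_0,Z)\|}{P(Z)}\le\frac{\xi a}{P(C)} .$$

*Proof.* Apply Lemma 1 with weights $\pi_y(C)\mathbb I(y\in O)$ and $\theta=\lambda$. This gives $\varphi$, $B_1\subseteq O$ and $j\in B_1$. Let $b=\pi_j(C)$ and $T_1=\{y\in O\setminus B_1:v_\varphi(y)\ne0\}$. Then
$$b\ge\kappa\iota P(C)\ge\kappa\iota a/2,\qquad \pi_{T_1}(C)\le\lambda b .$$

For each cell of the calibration, let $E(Z)=\operatorname{res}(Z)+\pi_{T_0}(Z)$. These numbers sum to at most $2c^2a$. Set $\vartheta=16c^2a/b$ and consider the conditions
$$\pi_{T_1}(Z)\le\frac{\nu}{2K}\pi_j(Z),\qquad E(Z)\le\vartheta\,\pi_j(Z),\qquad \pi_j(Z)\ge\frac b{8J}.$$
The cells violating them carry class-$j$ mass at most $b/4$, $b/8$ and $b/8$, respectively. So some cell $Z$ satisfies all three. The third condition gives $P(Z)\ge\zeta$.

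Choose $(n_1,n_2)$ orthogonal to $z^Z$ with $|n_1|+|n_2|=1$, and let $\psi=n_1\varphi_0+n_2\varphi$. Orthogonality gives $\|\mu(\psi,Z)\|\le\operatorname{res}(Z)$.

Outside $B_0\cup B_1$, the profile $|v_\psi|$ is at most 1 on $T_0$, at most $|n_2|$ on $T_1$, and zero elsewhere. Moreover, $|v_\psi(j)|\ge|n_2|\nu$. Lemma 2 applied to $B_0\cup B_1$ gives
$$\sum_{y\in B_0}|v_\psi(y)|\pi_y(Z)+|n_2|\nu\,\pi_j(Z)\le K\big(E(Z)+|n_2|\pi_{T_1}(Z)\big).$$
By the first two conditions on $Z$,
$$\sum_{y\in B_0}|v_\psi(y)|\pi_y(Z)+\tfrac12|n_2|\nu\,\pi_j(Z)\le K\vartheta\,\pi_j(Z). \tag{3}$$

Since $\vartheta\le32c^2/(\kappa\iota)\le\nu^2/(8K)$, inequality (3) forces $|n_2|\le\nu/4$. Hence $|v_\psi(y)|\ge\frac34\nu-\frac14\nu=\nu/2$ on $B_0$. Using (3) again, $\pi_{B_0}(Z)\le2K\vartheta P(Z)/\nu$. Therefore
$$\frac{\|\mu(\varphi_0,Z)\|}{P(Z)}\le\frac{\pi_{B_0}(Z)+\pi_{T_0}(Z)}{P(Z)}\le\frac{3K\vartheta}\nu\le\frac{48Kc^2a}{\nu\kappa\iota P(C)}=\frac{\xi a}{P(C)}.\qquad∎$$

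**Lemma 5.** Step 1 records a region $C$ with $P(C)\ge a/2$ and $\pi_{[k]\setminus B_0}(C)\le2\iota P(C)$.

*Proof.* Let $U=C_0\supseteq C_1\supseteq\cdots$ be the regions recorded for $\varphi_0$. Suppose that $C_0,\dots,C_t$ all satisfy the hypotheses of Lemma 4. Then a cell $Z_u$ is deleted at each step $u\le t$. By (1) and $\alpha\le\xi a$,
$$\|\mu(\varphi_0,Z_u)\|\le2\xi a\,\frac{P(Z_u)}{P(C_u)} .$$
For $u<t$, the last fraction is at most $\ln(P(C_u)/P(C_{u+1}))$. For $u=t$ it is at most 1. As $P(C_t)\ge a_0/2$, inequality (2) bounds the sum of these fractions by $1/c$.

Apply Lemma 2 to $\varphi_0$, $B_0$ and the union of the deleted cells:
$$\nu\,\pi_{j_0}(U\setminus C_{t+1})\le K\Big(\frac{2\xi a}c+c^2a\Big)\le\frac{3\nu a}8+\frac{\nu a}8 .$$
Thus $\pi_{j_0}(C_{t+1})\ge a/2$.

Every deletion removes probability at least $\zeta/4$. The induction must therefore reach a recorded $C$ with $\pi_{j_0}(C)\ge a/2$ and $\pi_O(C)\le\iota P(C)$. Finally, $\pi_{T_0}(C)\le c^2a\le\iota P(C)$. ∎

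### B.2 Splitting and Certification

**Lemma 6.** Some proposal is accepted. Every accepted proposal $Z$ is labeled with conditional error at most $\epsilon/2$.

*Proof.* Take $C$ from Lemma 5 and $B=B_0$ in Step 2. Apply Lemma 2 to $s_i-z^Z_i$, whose profile is bounded by 2. Sum over the cells and over $i\in B_0$. Using $\alpha\le\iota P(C)$,
$$\sum_Z\sum_{y\in B_0}\pi_y(Z)\sum_{i\in B_0}|\eta^y_i-z^Z_i|\le K\big(\alpha+4R\iota P(C)\big)\le5KR\iota P(C).$$

Suppose that a cell selects a label $g\ne y$, where $y\in B_0$. Then $z^Z_g\ge z^Z_y$, while $\eta^y_y-\eta^y_g\ge1/N$, so the innermost sum is at least $1/N$. Including the classes outside $B_0$, the mass in $C$ whose class differs from the selected label is at most $8NKR\iota P(C)$.

The largest of these proposals, $Z^*$, has probability at least $P(C)/R\ge\zeta$. All but a fraction $8NKR^2\iota=\chi/2$ of it belongs to one class $y$. By (1) and $\chi<1/(2N)$, rounding gives $t_i=\eta^y_i$ for every $i$. Each certification test then has profile zero at $y$. Its true ratio is at most $\chi/2$ and its estimate is at most $\chi$, so $Z^*$ is accepted.

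Now let $Z$ be any accepted proposal. Let $W_i$ be the mass in $Z$ of the classes with $\eta^y_i\ne t_i$. If $W_i>0$, apply Lemma 1 with weights $\pi_y(Z)\mathbb I(\eta^y_i\ne t_i)$, with $\theta=\lambda$, and with $i_0=i$. This yields a test $\varphi$ and a class of mass $b\ge\kappa W_i$. Lemma 2 gives
$$\nu b\le K\big(\|\mu((s_i-t_i)\varphi,Z)\|+\lambda b\big).$$
Since $\nu/K=8\lambda$, the norm is at least $\lambda\kappa W_i$. By acceptance and (1), it is at most $2\chi P(Z)$. Thus $W_i\le\epsilon P(Z)/(2k)$.

Summing over $i$, all but a fraction $\epsilon/2$ of $Z$ has $(\eta^y_i)_i=(t_i)_i$. For such a class, domination gives $y=\arg\max_it_i$. ∎

### B.3 Proof of Theorem 1

By Lemma 6, each outer iteration removes probability at least $\zeta/4$, with conditional error at most $\epsilon/2$. At termination $P(U)\le\epsilon/2$. The total error is at most $\epsilon$.

We have $r=O(q\Lambda)$ and $\log R=O(\Lambda)$. In turn,
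$$\log K=O(q^2\Lambda^5),\quad \log\frac1c=O(q^3\Lambda^6),\quad \log\frac1\alpha=O(q^4\Lambda^7),\quad \log\frac J{\zeta\tau}=O(q^5\Lambda^8).$$
There are $\exp(O(q\Lambda^2))$ tests and sets $B$. Each elimination run has $O(1/\zeta)$ steps, as does the outer loop. The number of estimates is therefore $\exp(O(q^5\Lambda^8))$.

Each estimate is an empirical mean, on a fresh sample, of vectors of norm at most 2. By a second-moment bound and McDiarmid's inequality, $O(\tau^{-2}\log(1/\delta'))$ examples give accuracy $\tau$ with probability $1-\delta'$ in any dimension. A union bound gives the stated sample size. We halt the algorithm if it exceeds its budget, which can happen only when an estimate fails.

Moments are stored as combinations of sample features and evaluated through
$$\langle\Phi(x),\Phi(x')\rangle=\big((1+\langle x,x'\rangle)/2\big)^D.$$
Membership in any region is decided by evaluating the stored updates in their order of creation. Training and prediction thus take $d\cdot\operatorname{poly}(T)$ operations. ∎

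### B.4 Proof of Corollary 2

For $k=2$, the Flipping process gives $s=\{y\}$, which Theorem 1 covers. Let $k\ge3$ and $j\in\{1,2,3\}$. Conditioning on $j\notin s$ removes class $j$ and makes the redraw irrelevant. It leaves independent flipping on $k-1$ classes with the same margin. For $y\ne j$, we have $\Pr(j\notin s\mid x,y)\ge1/N$.

Run Theorem 1 on this conditional distribution with error $\epsilon/(3N)$ and a time limit, obtaining $f_j$. There are two cases.

- If $\Pr(j\notin s)\ge\epsilon/(3N)$, the conditional expectations can be estimated as ratios within the stated bounds, and the run succeeds.
- Otherwise $\Pr(y\ne j)\le\epsilon/3$, and $f_j$ may be arbitrary.

In both cases, $\Pr(y\ne j,\ f_j(x)\ne y)\le\epsilon/3$. The majority vote of $f_1,f_2,f_3$ can fail only if some $f_j$ with $j\ne y$ fails. Its error is therefore at most $\epsilon$.

Now let $\tilde s$ be the destructed set, and $\tilde s^c$ its complement. For every bounded $F$,
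$$\mathbb E[(1-\gamma)F(x,\tilde s)-\gamma F(x,\tilde s^c)]=(1-2\gamma)\,\mathbb E[F(x,s)],$$
and $1-2\gamma\ge1/N$. Given $\gamma$, all the required estimates are thus available. Try each possible $\gamma$ with target error $\epsilon/(2N)$ and a time limit. Every classifier satisfies
$$\Pr(f(x)\notin\tilde s)=\gamma+(1-2\gamma)\Pr(f(x)\notin s),$$
$$\Pr(f(x)\ne y)/N\le\Pr(f(x)\notin s)\le\Pr(f(x)\ne y).$$
Estimate $\Pr(f(x)\notin\tilde s)$ to within $\epsilon/(4N^2)$ for each output, and select the smallest. The selected classifier has error at most $\epsilon$. ∎

## Appendix C: Proofs of Theorems 3 and 4

Identify the labels with $\mathbb Z_k$. Call $F:\mathbb Z_k\to\mathbb R$ *$p$-flat* if
$$\sum_yF(y)e^{2\pi\mathrm i\,ly/k}=0\qquad\text{for }1\le l<p.$$
Every function invariant under a subgroup of order at least $p$ is $p$-flat.

### C.1 A General Lower Bound

**Lemma 7.** Let $k\to\infty$, with $\log k=o(p)$ and $p\le\sqrt k$. Let a finite-valued observation $o$ depend only on $y$. Suppose there are $p$-flat functions $F_o$ such that, for every $y$,
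$$\sum_o|\Pr(o\mid y)-F_o(y)|\le\Delta\le1.$$
Then this process defeats $2^p$ queries of the form $\mathbb E[\psi(x,o)]$, with $|\psi|\le1$, at tolerance $\Delta+2^{-p}$.

*Proof.* We use a standard Hermite inequality [16, 17]. Let $V,V'\in\mathbb R^{2\times k}$ have orthonormal rows, and let $H\in L^2(\mathcal N(0,I_2))$ be orthogonal to all polynomials of degree below $n$. Then
$$|\langle H\circ V,H\circ V'\rangle|\le\|VV'^\top\|_{\rm op}^n\,\|H\|^2, \tag{4}$$
where inner products and function norms are Gaussian. Random choice gives a family of $2^{\Omega(k)}$ such matrices with $\|VV'^\top\|_{\rm op}\le10^{-3}$ for all distinct pairs.

*A radial law that avoids the origin.* Let $f(u)$ be $e^{-u}$ times a polynomial of degree below $p$. The Laguerre functions $\sqrt2L_n(2u)e^{-u}$ are orthonormal on $[0,\infty)$ and bounded by $\sqrt2$ [25]. Hence, in Lebesgue norms,
$$\|f\|_\infty^2\le2p\|f\|_2^2\le2p\|f\|_\infty\|f\|_1 .$$
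For $u_0=1/(4p)$, this gives $\int_0^{u_0}|f|\le\int_{u_0}^\infty|f|$. By the Hahn–Banach theorem, there is $g_0$ with $|g_0|\le1$ and $\int_0^{u_0}f=\int_{u_0}^\infty g_0f$ for all such $f$.

Let $g=0$ below $u_0$ and $g=1+g_0$ above it. Then $0\le g\le2$, and $g(u)e^{-u}$ is a density with the same moments as $e^{-u}$ in degrees below $p$.

*The instances.* Identify $\mathbb R^2$ with $\mathbb C$. With angles taken modulo $2\pi$, define
$$A_y(z)=2k\,g(|z|^2/2)\,\mathbb I\big(|\arg z-2\pi y/k|\le\pi/(2k)\big).$$
This is a density relative to $\mathcal N(0,I_2)$, bounded by $4k$.

Draw $y$ uniformly, and draw $\tilde x$ with density $A_y(V\tilde x)$ relative to $\mathcal N(0,I_k)$. Within each class, condition on $\|\tilde x\|\le2\sqrt k$, and set $x=\tilde x/(2\sqrt k)$. Conditioning changes bounded expectations by $e^{-\Omega(k)}$. We compute without it below, extending queries and classifiers arbitrarily outside the ball.

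Let $e_y$ be the unit vector at angle $2\pi y/k$, and put $w_{yi}=V^\top(e_y-e_i)/2$. On class $y$ we have $|V\tilde x|\ge(2p)^{-1/2}$, so
$$\langle w_{yi},x\rangle\ge\frac{\cos\frac\pi{2k}-\cos\frac{3\pi}{2k}}{4\sqrt{2pk}}\ge\frac1{k^2\sqrt{2pk}}\ge k^{-3}.$$

*Each query excludes few planes.* Let $H_o=k^{-1}\sum_yF_o(y)(A_y-1)$, so that $\sum_o\|H_o\|\le8k$. Consider a monomial $z^a\bar z^b$ with $a+b<p$.

- If $a=b$, its integral against $A_y-1$ vanishes by the choice of $g$.
- If $a\ne b$, that integral is a constant times $e^{2\pi\mathrm i(a-b)y/k}$, and flatness cancels it.

So $H_o$ is orthogonal to all polynomials of degree below $p$. Up to error $\Delta$, the value of a query $\psi$ is
$$c_\psi+\sum_o\langle\psi(\cdot,o),H_o\circ V\rangle,$$
where $c_\psi$ does not depend on $V$.

Suppose that the sum exceeds $2^{-p-1}$ in magnitude for $M$ matrices $V$. Add these expressions with the appropriate signs, and apply Cauchy–Schwarz and (4):
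$$M2^{-p-1}\le8k\sqrt{M+M^2\,10^{-3p}} .$$
For large $k$, this forces $M\le5^p$. Thus $c_\psi$ is a valid answer for all but $5^p$ matrices.

*Each classifier fits few planes.* The accuracy of a fixed classifier $f$ is
$$\frac1k+\frac1k\sum_y\langle\mathbb I(f=y),(A_y-1)\circ V\rangle .$$
We have $\sum_y\|\mathbb I(f=y)\|\le\sqrt k$ and $\|A_y-1\|^2\le4k$. By (4) with $n=1$, the average accuracy over any 1000 matrices is at most $1/k+2\sqrt{0.002}$, which is below $0.095$ for large $k$. After conditioning, fewer than 1000 matrices give accuracy above $0.1$.

Fix the learner's randomness and answer every query by $c_\psi$. For all but $10^p+1000$ of the $2^{\Omega(k)}$ matrices, every answer is valid and the output has error at least $0.9$. Averaging over the randomness proves the lemma. ∎

### C.2 Proof of Theorem 3

For $k=p(p+1)$, let $G_1,G_2\subset\mathbb Z_k$ be the subgroups of orders $p$ and $p+1$. They meet only at zero, and their cosets are the rows and columns of the table. Include $y$ in $s$. Include each of the other $2p-1$ elements of $y+(G_1\cup G_2)$ independently with probability $\eta=(2p+1)/(4p)$. The full set never occurs.

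An APL query equals $\mathbb E[\psi(x,o)]$, where $o$ is a uniform element of $s$. With $t=(1-\eta)^{2p}\le4^{-p}$,
$$\Pr(o=y\mid y)=\mathbb E\,\frac1{1+\operatorname{Bin}(2p-1,\eta)}=\frac{1-t}{2p\eta}=\frac{2(1-t)}{2p+1}.$$
The other $2p-1$ labels share the remaining probability equally. Put
$$F_o(y)=\frac{\mathbb I(y-o\in G_1)+\mathbb I(y-o\in G_2)}{2p+1}.$$
These functions are $p$-flat, and $\sum_o|\Pr(o\mid y)-F_o(y)|=4t/(2p+1)\le2^{-p}$. Lemma 7 applies. ∎

### C.3 Proof of Theorem 4

We apply Lemma 7 with $o=s$.

*Part 1.* Let $s$ be $y+G_1$ or $y+G_2$, each with probability $1/2$. For every coset $s$, the function $\Pr(s\mid y)=\frac12\mathbb I(y\in s)$ is $p$-flat. Hence $\Delta=0$.

*A common estimate for parts 2 and 3.* Suppose that $u_i(y)=1-\eta^y_i$ depends only on $y-i$, and that $\sigma=\sum_iu_i(y)\le1/2$. The factor $M$ caused by redrawing is independent of $y$, and $M\le1/(1-e^{-\sigma})\le2/\sigma$. For $s\ne\mathbb Z_k$,
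$$\Pr(s\mid y)=M\sum_{S\supseteq s^c}(-1)^{|S|-|s^c|}\prod_{i\in S}u_i(y).$$
Suppose that all products of fewer than $n$ of the $u_i$ are $p$-flat. Keep only those terms to define $F_s$. Each $S$ occurs for at most $2^{|S|}$ sets $s$, so
$$\Delta\le M\sum_{l\ge n}\frac{(2\sigma)^l}{l!}\le\frac{8(2\sigma)^{n-1}}{n!}. \tag{5}$$

*Part 2.* Take
$$u_i(y)=k^{-1}\sin^2\big(\pi(2p+1)(y-i)/k\big).$$
Since $2p+1$ is coprime to $k$, we have $\sigma=1/2$ and $u_i(y)\ge4k^{-3}$ for $y\ne i$.

A product of at most $p/3$ such functions has only the frequencies $j(2p+1)$ with $|j|\le p/3$. The nonzero ones have absolute value in $[2p+1,\,k-p]$, so the product is $p$-flat. With $n=\lfloor p/3\rfloor+1$, inequality (5) gives $\Delta\le2^{-p}$ for large $p$.

*Part 3.* Let $n=q-1$. For large $p$, choose distinct primes $p_1,\dots,p_n\in[p,2p]$, and set
$$k=\prod_lp_l,\qquad u_i(y)=k^{-2}\sum_{l=1}^n\mathbb I(y\not\equiv i\bmod p_l).$$
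There are $q$ rates, $N=k^2$, and $\sigma\le n/k$.

Expand a product of fewer than $n$ of the $u_i$. Each term ignores the residue modulo some $p_l$, so it is invariant under the subgroup of order $p_l\ge p$. The product is therefore $p$-flat, and (5) gives $\Delta=O_q(k^{2-q})$. For large $p$, we have $\Delta+2^{-p}\le k^{3-q}$ and $p\ge k^{1/q}$. ∎

## References

1. J. Lv, B. Liu, L. Feng, N. Xu, M. Xu, B. An, G. Niu, X. Geng and M. Sugiyama. On the robustness of average losses for partial-label learning. arXiv:2106.06152.
2. R. Jin and Z. Ghahramani. Learning with multiple labels. *NIPS*, 2002.
3. E. Hüllermeier and J. Beringer. Learning from ambiguously labeled examples. *Intelligent Data Analysis*, 2006.
4. T. Cour, B. Sapp and B. Taskar. Learning from partial labels. *JMLR*, 2011.
5. L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.
6. J. Lv, M. Xu, L. Feng, G. Niu, X. Geng and M. Sugiyama. Progressive identification of true labels for partial-label learning. *ICML*, 2020.
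7. H. Wen et al. Leveraged weighted loss for partial label learning. *ICML*, 2021.
8. J. Cid-Sueiro. Proper losses for learning from partial labels. *NIPS*, 2012.
9. B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.
10. D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.
11. A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.
12. S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.
13. M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
14. I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
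15. I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
16. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
17. I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
18. A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.
19. S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.
20. S. Gordon and L. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.
21. R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *JCSS*, 1995.
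22. A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
23. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
24. R. Rivest. Learning decision lists. *Machine Learning*, 1987.
25. G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
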